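# Nonparametric Phylodynamic Identifiability via the Latent Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unstructured birth–death model with removal on sampling, very different epidemics give the sampled genealogy the same distribution. We show that a latent period removes this ambiguity. Suppose that each infection has a latent period of positive length and at most one infectious period, after which it cannot be sampled. While infectious, it transmits as a Poisson process of bounded rate, always with some chance of leading to a sample. For branching epidemics of this kind, the law of the dated, uncolored genealogy determines the law of the transmission tree of all hosts that become infectious, sampled or not. Durations, infectiousness, heritable hidden types and sampling may all be unknown and may vary arbitrarily in time. We then treat nonlinear compartmental models with this structure, finitely many large demes, and bounded per-capita rates, with transmission and the routes to sampling bounded away from zero. There, a single genealogy consistently estimates prevalence and other totals over the transmission tree, by an estimator that does not depend on the model. For the SEIRS model we give an explicit prevalence estimator with a polynomial rate of convergence.

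## 1. Introduction

A genealogy of pathogen genomes relates the infections that were sequenced, but the questions put to it usually concern those that were not. How many hosts were infectious on a given date? What fraction were sampled, and how many others did each infect? King, Lin and Ionides (2024) derived the exact likelihood of a genealogy for a broad class of structured Markov population models. In their construction the genealogy of the population is first *pruned* to the ancestors of the sample. It is then *obscured*, by erasing the compartment in which each lineage lay. A likelihood can answer the questions above only if their answers survive these two operations.

For the best-studied model, they do not. With one type of host and removal on sampling, infinitely many choices of transmission, recovery and sampling rates give the genealogy the same law (Stadler, 2009; Louca and Pennell, 2020; Louca et al., 2021). Multi-type models are not identifiable in general either: each is equivalent to one in which every lineage is sampled (Celentano et al., 2024). It is therefore customary to fix a parameter such as the sampling probability in advance, even in models with an exposed class (Zhukova et al., 2023).

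Known positive results restrict the rates or enlarge the data. Legried and Terhorst (2023) treat piecewise-polynomial rates, and Dragomir et al. (2022) treat multi-type pure-birth models with constant rates. Truman et al. (2025) use sampling without removal, which produces sampled ancestors. Hall (2026) estimates population size when direct transmission pairs can be recognized. Closest to the present work, Dieselhorst and Stadler (2026) show that the time-varying single-type model is identifiable when hidden births along branches are counted, or are marked by bursts of mutation. They name the multi-type case as a next step.

We show that no such marks are needed if new infections are latent. A hidden transmission then leaves a stretch of lineage on which branching is impossible. In parametric form, this idea underlies the use of a specified generation-time distribution to infer unsampled intermediate hosts (Didelot et al., 2017). Its bearing on prevalence can be seen in the SEIRS filter equation of King et al. (2024). There a branch point has weight $1/(EI)$. A hidden transmission that moves a lineage into the latent class has weight $(I-\ell_I)/(EI)$, where $\ell_I$ is the number of infectious lineages. The ratio of the two weights is the number of infectious hosts missing from the genealogy.

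Our main result is that, at the level of laws, both obscuring and pruning can be undone without knowing the model. We assume a positive latent period, at most one infectious period, and no sampling after removal. Transmission is Poisson, with bounded rate and a positive chance of leading to a sample. For branching epidemics with these properties, the law of the obscured genealogy determines the law of the dated transmission tree of all hosts that become infectious. No Markov property, finiteness of types, or regularity in time is required.

We then pass to nonlinear compartmental models with finitely many demes, in the limit of large occupancies, bounded per-capita rates, and non-vanishing transmission and sampling. There, one genealogy suffices to estimate the realized prevalence.

Sections 2 and 3 define the models and trees, and Section 4 gives the results. Section 5 works out the SIRS and SEIRS models, and shows that neither latency nor the single infectious period can simply be dropped. The longer arguments are in the appendices.

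## 2. Mathematical preliminaries

### 2.1. Notation

Samples are collected during $(0,T]$. We wish to reconstruct the epidemic before a fixed time $\tau\in(0,T]$. A *founder* is a host already infected at time $0$, and its *family* consists of itself and its descendants. Time $0$ need not be the start of the epidemic: a single large tree, cut at time $0$, falls into the genealogies of such families. We write $x\wedge y=\min(x,y)$, and $\|g\|$ for the supremum norm.

### 2.2. Branching models

Each host has a *course* $\omega$ in a standard Borel space $\Omega$. The course may contain any information about the infection. It measurably determines three times,
$$s(\omega)\le a(\omega)\le e(\omega)\le\infty,$$
and a finite set of sampling dates $D(\omega)\subset(s,e]\cap(0,T]$. The host is infected at $s$, *latent* on $[s,a)$, *infectious* on $[a,e)$, and removed at $e$.

Given its course, the courses of the hosts it infects form a Poisson process with intensity
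$$K(\omega,\cdot)=\int_0^T\kappa(\omega,t,\cdot)\,dt .$$
The kernel $\kappa(\omega,t,\cdot)$ is carried by $\{s=t\}$ and vanishes unless $a(\omega)\le t<e(\omega)$. Hosts reproduce independently. The founder's course is drawn from a finite measure $\xi$ on $\{s=0\}$, whose mass stands for the number of founders. Laws of families, and the symbol $\mathbb E$, refer to the resulting finite measure.

A host is *represented* if it or a descendant is sampled. Let $p(\omega)$ be the probability of this, and let
$$b(\omega,t)=\int p(\omega')\,\kappa(\omega,t,d\omega')$$
be the rate at which a host infects represented hosts.

**Definition.** A *branching model with latency* is a model of this form that satisfies the following.

- **(B1)** $\kappa(\omega,t,\Omega)\le\Lambda$ for some constant $\Lambda$.
- **(B2)** $\kappa(\omega,t,\cdot)$ is carried by $\{a>s\}$.
- **(B3)** For each $\omega$, $b(\omega,t)>0$ for almost every $t\in[a,e\wedge\tau)$.

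Condition (B3) excludes a reservoir from which no sample can descend. Taking $\tau<T$ allows for a minimum delay between infection and sampling.

By (B1), a family is dominated by a Yule process of rate $\Lambda$. Its size $Z$ therefore has a geometric tail. Moreover, for a host present at $t$ together with the descendants it produces after $t$,
$$\operatorname{Prob}\big[\text{at least } j\text{ transmissions in }(t,t+h]\big]\le(\Lambda h)^j. \tag{1}$$

### 2.3. Population processes

Following King et al. (2024), let $X_t$ be a non-explosive, time-inhomogeneous Markov jump process, specified by its hazards, on a general state space. The state may include susceptibles, immunity and a random environment. Infected hosts are divided among finitely many *demes*, each either latent or infectious, with occupancies $n_i(X_t)$.

A jump either leaves the infected hosts unchanged or has a *mark* $u$ that acts on one host in a deme $i(u)$. We allow four kinds of mark:

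1. a birth, in which an infectious host stays in its deme and infects one new host in a specified latent deme;
2. a migration to another deme, but not from an infectious deme to a latent one;
3. a removal;
4. a sample, with or without removal.

Marks with the same effect on hosts are merged. Given the *history* (the path of $X$ with its marks), the host affected at each jump is chosen uniformly from its deme, independently of earlier choices.

Let $r_u(t,x)$ be the hazard of mark $u$ divided by $n_{i(u)}(x)$. Let $N=\sum_i n_i(X_0)$ be the number of founders. We fix $X_0$; our bounds are uniform, so a random initial state is handled by conditioning.

Call a set of marks *sufficient* if it has two properties. It contains a birth mark for every infectious deme. And from any deme, some sequence of its marks leads to the sampling of the host or a descendant.

**Definition.** $\mathcal R_k$ is the event that there are at most $k$ demes and that, for some sufficient set of marks and all $t\in[0,T]$:

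- **(P1)** $n_i(X_t)\ge N/k$ for every deme $i$;
- **(P2)** $r_u(t,X_t)\le k$ for every mark $u$;
- **(P3)** $r_u(t,X_t)\ge1/k$ for every $u$ in the sufficient set.

These events increase with $k$.

In a *linear model* $\theta$, hosts undergo the same kinds of event independently, at deterministic measurable rates $r_u(t)$. The founder's deme is drawn from given proportions. Let $\Theta_k$ be the set of linear models with at most $k$ demes, all proportions at least $1/k$, and rates obeying (P2) and (P3).

Each $\theta\in\Theta_k$ is a branching model with latency, with $\tau=T$ and $\Lambda=k^2$. The course is the host's path through the demes together with its sampling dates, all rates being set to zero after $T$. Condition (B3) follows from sufficiency.

The *frozen model* of a history is the linear model with proportions $n_i(X_0)/N$ and rates $r_u(t,X_t)$. On $\mathcal R_k$ it belongs to $\Theta_k$.

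### 2.4. Examples

The SEIRS, two-strain, asymptomatic-infection and superspreading models in Fig. 1 of King et al. (2024) all have the form of §2.3. Give them positive parameters and sample the infectious demes at positive per-capita rates. Start them with a fixed positive fraction of a large population in each compartment. By the law of large numbers of Kurtz (1970), $\operatorname{Prob}[\mathcal R_k]\to1$ for some $k$.

Branching models with latency also allow non-exponential durations, infectiousness that depends on age of infection and on date, continuous heritable traits, and sampling correlated with any of these.

## 3. Genealogies

### 3.1. Complete transmission tree

Call a host *active* if $a<e\wedge\tau$, that is, if it becomes infectious before $\tau$. The infector of an active host is active. The *complete transmission tree* $\mathsf C$ of a family is the rooted tree of its active hosts, sampled or not. Each is joined to its infector and labeled with its *record*
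$$\big(s,\ a,\ e\wedge\tau,\ D\cap(0,\tau)\big).$$

### 3.2. Pruned and obscured genealogies

For each represented host, take the time segment from its infection to the last time at which it is sampled or infects a represented host. Attach the start of this segment to the segment of its infector, and mark the samples. A *lineage at time $t$* is a branch present immediately after $t$.

The *obscured genealogy* $\mathsf G$ is the resulting dated tree with the division into hosts forgotten. Its only nodes are the root, the branch points and the samples, and the branches at a branch point are unordered.

The *pruned genealogy* $\mathsf P$ is $\mathsf G$ together with the *color*, latent or infectious, of every lineage at every time before $\tau$.

Let $\mathcal G$, $\mathcal P$ and $\mathcal C$ be the laws of $\mathsf G$, $\mathsf P$ and $\mathsf C$, each restricted to nonempty trees. Thus $\mathcal G$ does not count the families that left no sample. For a population process, the data are the nonempty obscured genealogies of the founders, and $N$ is not observed.

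### 3.3. Censuses

A grid $0=t_0<\dots<t_L=T$ divides $[0,T]$ into *cells*: the grid points and the open intervals between them. A function of a dated object is *coarse* if, for some grid, it depends only on the combinatorial structure and on the cells in which the dates fall.

A *census* is a coarse function $f$ of $\mathsf C$ whose absolute value is at most the number of hosts in $\mathsf C$. Its *total* is
$$W_f=\sum_{\text{founders}}f(\mathsf C).$$
Examples of totals are the number $I(t)$ of hosts infectious at a time $t<\tau$, and the number of hosts that become infectious in a given interval. So are the numbers of the latter that are sampled before $\tau$, or that infect exactly $j$ active hosts.

## 4. Results

Theorem 1 undoes obscuring. Theorem 2, the main result, undoes pruning as well. Theorem 3 turns these statements about laws into estimation from one genealogy of a nonlinear population.

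### 4.1. Identifiability

**Theorem 1.** *Two branching models with latency that have the same $\mathcal G$ have the same $\mathcal P$.*

The proof, in Appendix A, detects the color of a lineage through clusters of closely spaced branch points.

**Theorem 2.** *Two branching models with latency that have the same $\mathcal G$ have the same $\mathcal C$. The models need not have the same space of courses or the same founder mass.*

*Proof.* By Theorem 1, it suffices to show that $\mathcal P$ determines $\mathcal C$.

*Step 1: the colors reveal the hosts.* Almost surely, transmissions occur at distinct times, each interior to the infectious period of the infector. By (B2), the color along a path of $\mathsf P$ therefore changes from infectious to latent whenever the path enters a new host before $\tau$. No such change occurs within a host. Cutting at these changes divides the part of $\mathsf P$ before $\tau$ into the segments of the hosts.

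For every represented host infected before $\tau$, we can thus read off its infector, $s$, and $D\cap(0,\tau)$. If it infects a represented host before $\tau$, its segment contains $a$, so we can read off
$$x(\omega)=\big(s,\ a,\ D\cap(0,\tau)\big).$$

*Step 2: mean counts of subtrees of $\mathsf C$.* For $q=0,1,\dots$, define the bounded function
$$\beta_q(\omega)=\int_0^\tau t^q\,b(\omega,t)\,dt .$$
By (B3), a host is active exactly when $\beta_0>0$, and in that case
$$e\wedge\tau=\lim_{q\to\infty}\beta_q^{1/q}. \tag{2}$$

Let $V$ be a finite rooted tree with root $o$, and write $v^-$ for the parent of a vertex $v$. An *embedding* of $V$ is an injective map into the family that sends $o$ to the founder and parents to infectors. Apply the multivariate Mecke equation (Last and Penrose, 2018, Theorem 4.4) one generation at a time. It shows that the mean measure of the courses $(\omega_v)_{v\in V}$, summed over embeddings, is the finite measure
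$$M_V(d\omega)=\xi(d\omega_o)\prod_{v\ne o}K(\omega_{v^-},d\omega_v).$$

Attach one or more new leaves to every vertex $v$, and give them exponents $q(v,1),q(v,2),\dots$. Let $\Phi$ be a bounded measurable function of $(x(\omega_v))_{v\in V}$. Consider the embeddings of the enlarged tree that send every new leaf to a represented host infected before $\tau$. Over these, sum the product of $\Phi$ and the infection times of the new leaves, each raised to its exponent.

Every host in such an embedding is represented, and every $v\in V$ infects a represented host before $\tau$. By Step 1, the sum is a function of $\mathsf P$. The new leaves head disjoint subfamilies, so given their courses they are represented independently. The mean of the sum is therefore
$$\int\Phi\,\prod_{v\in V}\prod_i\beta_{q(v,i)}(\omega_v)\;M_V(d\omega).$$

It follows that $\mathcal P$ determines the integral of $\Phi$ times any polynomial in the $\beta_q(\omega_v)$, against the measure $\prod_v\beta_0(\omega_v)\,M_V(d\omega)$. By the Stone–Weierstrass theorem, it determines the joint distribution of all the $x(\omega_v)$ and $\beta_q(\omega_v)$ under that measure.

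Divide by $\prod_v\beta_0(\omega_v)$ and use (2). We obtain the distribution of the records under $M_V$, restricted to the set where every $v$ is active. This is the mean measure $\rho_V$ of the records, summed over embeddings of $V$ into $\mathsf C$.

*Step 3: from mean counts to the law.* For an embedding $\iota$ of $V$ into $\mathsf C$, let $\partial(\iota)$ count the hosts of $\mathsf C$ that lie outside the image but whose infector lies in it. For a bounded measurable function $\Psi$ of the embedded records, put
$$H(z)=\mathbb E\sum_\iota\Psi\,z^{\partial(\iota)} .$$
There are at most $Z^{|V|}$ embeddings, and $\partial(\iota)\le Z$. Since $Z$ has a geometric tail, $H$ is analytic on a disk $|z|<1+\delta$.

The derivative $H^{(j)}(1)$ counts embeddings together with an ordered list of $j$ distinct hosts adjacent to the image. It is therefore a finite sum of integrals against measures $\rho_{V'}$, where $V'$ is $V$ with $j$ leaves attached. Hence $\mathcal P$ determines $H$, and in particular $H(0)$.

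Finally, $\partial(\iota)=0$ exactly when $\iota$ is an isomorphism onto $\mathsf C$. As $V$ and $\Psi$ vary, the numbers $H(0)$ determine $\mathcal C$. ∎

**Remark 1.** If $\mathcal G$ is known only up to a constant factor, as when one conditions on a nonempty sample, then rescaling $\xi$ shows that $\mathcal C$ is known up to the same factor.

**Remark 2.** Exact dates are not needed. Suppose one sees only the shape of $\mathsf G$ and independent Poisson mutation counts on its branches, at a known clock rate $\nu>0$. For each shape, the probabilities of the counts are known multiples of the moments of the branch lengths $l_i$ under $e^{-\nu\sum l_i}\,d\mathcal G$. The lengths are bounded, so these moments determine $\mathcal G$. This is the usual identifiability of Poisson mixtures (Teicher, 1961).

**Remark 3.** The restriction to active hosts is unavoidable. Infections that are never infectious and never sampled can be added without changing $\mathcal G$.

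### 4.2. Estimation from a single genealogy

Here $\tau=T$.

**Theorem 3.** *For every census $f$ there is an estimator $\widehat W_f$, a function of the obscured genealogy alone, such that for every $k$ and every $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup\ \operatorname{Prob}\Big[\mathcal R_k\ \text{and}\ |\widehat W_f-W_f|>\varepsilon N\Big]=0 .$$
*The supremum is over all population processes of §2.3 with $N$ founders. The estimator does not depend on $k$, on $N$, on the demes or on the rates.*

*Proof.* Lemma 3 of Appendix B, which rests on Theorem 2, gives for each $j$ a bounded coarse function $F_j$ of $\mathsf G$. It vanishes on the empty tree and satisfies
$$|\mathbb E_\theta F_j(\mathsf G)-\mathbb E_\theta f(\mathsf C)|\le1/j\qquad\text{for all }\theta\in\Theta_j .$$
Let $Y_j$ be the sum of $F_j$ over the observed trees. Apply Lemma 2 to $f$ and to a multiple of $F_j$. We obtain constants $N_1<N_2<\cdots$ such that, for every population process with $N\ge N_j$,
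$$\operatorname{Prob}\big[\mathcal R_j\ \text{and}\ |Y_j-W_f|>2N/j\big]\le2^{-j}. \tag{3}$$

Let $n\le N$ be the number of observed trees. Set $\widehat W_f=Y_j$ for the largest $j$ with $N_j\le n$, and $\widehat W_f=0$ if there is no such $j$.

Fix $j_0\ge\max(k,2/\varepsilon)$. By Lemma 3, the probability that a founder is represented is a continuous function on the compact set $\Theta_k$. It is positive, hence bounded below. By Lemma 2, therefore, $\operatorname{Prob}[\mathcal R_k\text{ and }n<N_{j_0}]\to0$ uniformly.

If $n\ge N_{j_0}$, the selected index satisfies $j\ge j_0$ and $N_j\le N$. Since $\mathcal R_k\subseteq\mathcal R_j$, summing (3) bounds the upper limit in the theorem by $2^{1-j_0}$. Let $j_0\to\infty$. ∎

**Remark 4.** On $\mathcal R_k$ each infectious deme holds at least $N/k$ hosts, so prevalence is estimated with vanishing relative error. The target is the realized prevalence, which need not have a deterministic limit.

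## 5. Worked examples

### 5.1. SIRS model

This model has no latent deme. We recall the known symmetry that makes the conclusion of Theorem 2 fail for its linear version. Let the founder mass be $y_0$. Let the per-capita rates of transmission, recovery, and sampling with removal be $\lambda(t)$, $\gamma(t)$ and $\psi(t)$. The probability $p(t)$ that a host present at $t$ carries a lineage solves
$$-p'=\psi+(\lambda-\gamma-\psi)\,p-\lambda p^2,\qquad p(T)=0 .$$
The measure $\mathcal G$ has mass $y_0p(0)$. Its lineages branch at rate $\lambda p$ and end in samples at rate $\psi/p$ (see Celentano et al., 2024, Theorem 1).

For any $c>1$, replace $(y_0,\lambda,\psi)$ by $(cy_0,c\lambda,\psi/c)$, and increase $\gamma$ so that $\lambda-\gamma-\psi$ is unchanged. Then $p$ becomes $p/c$ and $\mathcal G$ is unchanged, while mean prevalence is multiplied by $c$. So (B2) cannot be omitted.

### 5.2. SEIRS model

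Now let there be one latent deme, $\mathrm E$, and one infectious deme, $\mathrm I$.

**Corollary.** *Consider the linear model in which latent hosts become infectious at a constant rate $\sigma>0$, and are neither removed nor sampled. Infectious hosts transmit, recover, and are sampled with removal at bounded measurable rates $\lambda(t)>0$, $\gamma(t)\ge0$ and $\psi(t)>0$. The law of the obscured genealogy, given that it is nonempty, determines $\sigma$. It also determines $\lambda$, $\gamma$ and $\psi$ almost everywhere on $(0,T)$.*

*Proof.* By Theorem 2 and Remark 1, $\mathcal C$ is known up to a factor. Up to that same factor we know the mean prevalence $y(t)>0$, the intensity $\psi y$ of samples, and the intensity $(\gamma+\psi)y$ of removals. We also know the intensity $\lambda(s)y(s)\sigma e^{-\sigma(a-s)}$ of pairs $(s,a)$ with $0<s<a<T$. These determine the four rates. ∎

The prohibition on returning to latency matters here. Let $p_E(t)$ and $p_I(t)$ be the probabilities that a latent and an infectious host carry a lineage at $t$. By Theorem 1 of Celentano et al. (2024), the same $\mathcal G$ arises from a two-deme model in which every lineage is sampled and hosts relapse from $\mathrm I$ to $\mathrm E$ at rate $\lambda p_E(1-p_I)/p_I$. Its mean prevalence is $yp_I$ rather than $y$.

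With two demes, prevalence has an explicit estimator. Fix $t\in[0,T)$ and a small $h>0$, and put $t_1=t+h$ and $t_2=t_1+h^2$. Take the following counts from the obscured genealogy.

- For $j=2,3$, let $m_j$ count the lineages at $t$ that have exactly $j$ descendant lineages at $t_1$.
- Define $m_j'$ in the same way, from $t_1$ to $t_2$.
- For a lineage at $t_1$, let $\chi$ indicate that it has exactly two descendant lineages at $t_2$.

Each lineage counted by $m_2$ gives a pair of lineages at $t_1$, with indicators $\chi_1$ and $\chi_2$. Define
$$\widehat B=\frac{2m_3}{m_2},\qquad \widehat B'=\frac{2m_3'}{m_2'},\qquad J(x)=\sum_{\text{pairs}}\Big(1-\frac{\chi_1}{x}\Big)\Big(1-\frac{\chi_2}{x}\Big),$$
$$\widehat I=\frac{m_2}{\widehat B}+\frac{2J(\widehat B')}{\widehat B^{\,2}}, \tag{4}$$
with $\widehat I=0$ if a denominator vanishes.

The first term has the form of the estimator of Chao (1987), and counts the infectious hosts on the genealogy. The second counts those off it, through pairs of lineages that are both latent.

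**Theorem 4.** *There are constants $c,C>0$, depending only on $k$, $t$ and $T$, with the following property. For every population process of §2.3 with one latent and one infectious deme, and every $h$ with $N^{-1/252}\le h\le c$,*
$$\operatorname{Prob}\Big[\mathcal R_k\ \text{and}\ |\widehat I-I(t)|>ChN\Big]\le CN^{-1/36}.$$

*Proof.* We first compute means per founder, marked by bars, in a linear model $\theta\in\Theta_k$. Take $c$ small enough that $t_2\le(t+T)/2$. Let $y$ be the mean prevalence at $t$ and $\lambda$ the birth rate, and put
$$p=p_I(t_1),\qquad B=p_E(t_1)\int_t^{t_1}\lambda,\qquad B'=p_E(t_2)\int_{t_1}^{t_2}\lambda .$$
By the definition of $\Theta_k$, the mean prevalence, $p_E$ and $p_I$ are bounded below on $[0,(t+T)/2]$. Hence $B$ is of exact order $h$, and $B'$ is of exact order $h^2$.

A host present at $t$ and its new descendants undergo $j$ or more events by $t_1$ with probability $O(h^j)$. With one event, they comprise two hosts at $t_1$ only if an infectious host transmits. With two events, they comprise three hosts, or include two latent hosts, only if an infectious host transmits twice. The hosts present at $t_1$ carry lineages independently. Therefore
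$$\bar m_2=ypB+O(h^2),\qquad \bar m_3=\tfrac12ypB^2+O(h^3),\qquad \bar m_{EE}=\tfrac12y(1-p)B^2+O(h^3), \tag{5}$$
where $m_{EE}$ counts the pairs whose lineages are both latent. The analogous expansions hold for $\bar m_2'$ and $\bar m_3'$, with $B'$ and $h^2$ in place of $B$ and $h$.

Condition on the process up to $t_1$ and on which hosts then carry lineages. The indicators $\chi$ are independent. For an infectious lineage the mean of $\chi$ is
$$\frac{p_I(t_2)B'+O(h^4)}{p_I(t_1)}=B'\big(1+O(h^2)\big).$$
For a latent lineage it is $O(h^4)$, since two events are needed. So if $x=B'(1+O(h^2))$, the mean of $1-\chi/x$ is $\mathbb 1\{\text{latent}\}+O(h^2)$. This gives
$$\bar J(x)=\bar m_{EE}+O(h^2\bar m_2)=\bar m_{EE}+O(h^3). \tag{6}$$

Return to the population process. Apply Lemma 2 to $I(t)$, to the $m_j$ and $m_j'$, and to the sums over pairs of $\chi_1+\chi_2$ and of $\chi_1\chi_2$. Each is a sum over families of a coarse function bounded by $Z$, for the grid $\{0,t,t_1,t_2,T\}$. Outside a part of $\mathcal R_k$ of probability $O(N^{-1/36})$, each count divided by $N$ is within $N^{-1/36}\le h^7$ of its mean in the frozen model.

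Then (5) and its analogue give $\widehat B=B(1+O(h))$ and $\widehat B'=B'(1+O(h^2))$. Moreover $J(\widehat B')/N=\bar J(\widehat B')+O(h^7/h^4)$. Substituting (5) and (6) into (4),
$$\widehat I/N=yp+y(1-p)+O(h)=I(t)/N+O(h).\qquad∎$$

## 6. Discussion

The ambiguity of birth–death phylodynamics depends on idealizations that are easily overlooked: that a new infection is at once infectious, or that an infectious host can return to the state of a new one. When both are excluded, and the other conditions of §2.2 hold, neither unknown sampling, nor time-varying rates, nor hidden heterogeneity brings it back. For the SEIRS model, the sampling rate need not be fixed for the sake of identifiability.

The theory has limits. It identifies branch points with transmissions, and so ignores diversity within hosts. It excludes simultaneous infections by one host, and sampling after infectiousness has ended. The absence of relapse must be known on biological grounds, since §5.2 shows that the genealogy cannot test it. Theorems 3 and 4 require a sampling fraction that does not vanish.

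Nor have we addressed efficiency. The estimator of Theorem 3 comes from an existence argument, and the exponent in Theorem 4 is crude. Formula (4) uses very short branches, which sequence data resolve poorly. In practice one would extract the same information through the exact likelihood of King et al. (2024), and the sample sizes this requires remain to be determined.

## Appendix A. Proof of Theorem 1

Take $\Lambda$ to be a common bound in (B1) for the two models. We recover the colors at one time after another. The argument extrapolates Poisson counts, in the manner of Good and Toulmin (1956). The difficulty is that one cannot tell which branch leaving a cluster of branch points belongs to the original host.

### A1. Regular times

Let $\mu$ be the mean measure of the courses of all hosts in a family; it is finite. Put
$$Q_{t,h}=\big\{\omega':\ t<s\le t+h,\ \ \min(\{a\}\cup D)\le t+h\big\}.$$
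Call $t\in(0,\tau)$ *regular* if, for $\mu$-almost every $\omega$:

- **(R1)** $t\notin\{s,a,e\}\cup D$;
- **(R2)** $h^{-1}\int_t^{t+h}b(\omega,t')\,dt'\to b(\omega,t)$ as $h\downarrow0$, and $b(\omega,t)>0$ exactly when $a\le t<e$;
- **(R3)** $K(\omega,Q_{t,h})=o(h)$.

Almost every $t$ is regular. By Fubini's theorem, it suffices to check this for a fixed $\omega$. Condition (R1) is clear, and (R2) follows from Lebesgue's differentiation theorem and (B3).

For (R3), let $\zeta=\min(\{a\}\cup D)-s$. Lebesgue's theorem gives, for almost every $t$ and every rational $\delta>0$,
$$\limsup_{h\downarrow0}h^{-1}K(\omega,Q_{t,h})\le\kappa(\omega,t,\{\zeta\le\delta\}).$$
By (B2), $\zeta>0$ for new infections, so the right side tends to $0$ with $\delta$.

### A2. Clusters of branch points

Let $A$ be a finite set of regular times, and let $t\notin A$ be regular. Let $\mathcal G_A$ be the law of the nonempty obscured genealogy together with its colors at the times in $A$. All trees below carry these colors.

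The *future* of a host present at $t$ is the tree, rooted at time $t$, spanned by its later samples and by the samples descending from its later transmissions. It may be empty. For a bounded measurable function $g$ that vanishes on the empty tree, let $U_\omega(g)$ be the mean of $g$ on the future of a host with course $\omega$.

Take $h$ so small that $(t,t+h]$ avoids $A$. Suppose a future $G$ has exactly $j+1$ lineages at $t+h$, where $j\ge1$. Let $G^{(0)},\dots,G^{(j)}$ be the subtrees descending from them, each extended back to $t$ by a bare stem. Define
$$g^{j,h}(G)=\frac{j!}{h^j}\sum_{i=0}^jg\big(G^{(i)}\big),$$
and put $g^{j,h}=0$ on all other futures.

**Lemma 1.** *We have $|U_\omega(g^{j,h})|\le(j+1)!\,\Lambda^j\|g\|$. For $\mu$-almost every $\omega$ with $s\le t<e$, there are numbers $R_h$, independent of $j$, with $|R_h|\le\|g\|$ and*
$$U_\omega(g^{j,h})=b(\omega,t)^j\big(U_\omega(g)+jR_h\big)+o(1)\qquad(h\downarrow0).$$

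*Proof.* Having $j+1$ lineages at $t+h$ requires at least $j$ transmissions in the window $(t,t+h]$. The first claim follows from (1).

For the second, take $h$ so small that the host is not sampled in the window. Call a child *quick* if its course lies in $Q_{t,h}$, and delete the quick children with their descendants. This changes $g^{j,h}$ only if there is a quick child and there are at least $j-1$ other transmissions in the window. Use the Mecke equation, and apply (1) to the host and to that child. The probability of this event is at most
$$K(\omega,Q_{t,h})\,j\,(\Lambda h)^{j-1}=o(h^j).$$
The deletion therefore changes $U_\omega(g^{j,h})$ by $o(1)$.

After the deletion, each represented child infected in the window contributes exactly one lineage at $t+h$. The number of these children is Poisson, with mean $B=b(\omega,t)h+o(h)$ by (R2) and (R3). Their subtrees are independent and identically distributed. Let $\alpha_h$ be the mean of $g$ on one of them, extended by a bare stem, with $\alpha_h=0$ if $B=0$.

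Independently, the host's own samples and transmissions after $t+h$ produce a tree $G^*$, which is nonempty with some probability $\pi_h$. Extended by a bare stem, $G^*$ equals the original future unless the host transmits in the window. So the mean of $g(G^*)$ is $U_\omega(g)+O(h)$.

There are exactly $j+1$ lineages at $t+h$ in two cases. Either there are $j$ such children and $G^*$ is nonempty, or there are $j+1$ and $G^*$ is empty. The second case has probability $O(h^{j+1})$. Hence
$$U_\omega(g^{j,h})=\frac{j!}{h^j}\,e^{-B}\frac{B^j}{j!}\,\big(U_\omega(g)+j\pi_h\alpha_h\big)+o(1).$$
Take $R_h=\pi_h\alpha_h$. ∎

The term $jR_h$ comes from following a child instead of the host. To remove it, use the polynomials
$$\varphi_n(x)=1-(1-x/\Lambda)^n=\sum_{j=1}^nc_{nj}x^j,$$
and set $g_{n,h}=\sum_jc_{nj}\,g^{j,h}$. Writing $b=b(\omega,t)$, Lemma 1 gives
$$U_\omega(g_{n,h})=\varphi_n(b)\,U_\omega(g)+b\,\varphi_n'(b)\,R_h+o(1).$$
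On $[0,\Lambda]$, both $\varphi_n(x)$ and $x\varphi_n'(x)$ lie in $[0,1]$. As $n\to\infty$, the first tends pointwise to $\mathbb 1\{x>0\}$ and the second to $0$. By (R2), therefore,
$$\limsup_{h\downarrow0}\Big|U_\omega(g_{n,h})-\mathbb 1\{a\le t<e\}\,U_\omega(g)\Big|\le\|g\|\,\varepsilon_n(\omega), \tag{7}$$
where $\varepsilon_n\le2$ and $\varepsilon_n(\omega)\to0$.

### A3. Recovery of the colors

Suppose the genealogy has $\ell\ge1$ lineages at $t$, and number them uniformly at random. Cutting at $t$ gives a past $G_0$ with numbered ends, and futures $G_1,\dots,G_\ell$.

Condition on the courses and infectors of all hosts infected by time $t$. The futures of the hosts present at $t$ are then independent. The past is determined by the list $v=(v_1,\dots,v_\ell)$ of hosts whose futures are nonempty; call it $G_0^v$. Let $\pi(\omega)$ be the probability of a nonempty future. For bounded measurable $\Phi$ and $g_i$,
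$$\mathbb E\Big[\Phi(G_0)\prod_{i=1}^\ell g_i(G_i);\ \ell\text{ lineages}\Big]
=\frac1{\ell!}\,\mathbb E\sum_v\Phi(G_0^v)\prod_{w\notin v}\big(1-\pi(\omega_w)\big)\prod_{i=1}^\ell U_{\omega_{v_i}}(g_i). \tag{8}$$
Here $v$ ranges over lists of distinct hosts present at $t$, and $w$ over the other hosts present.

Fix $L\subseteq\{1,\dots,\ell\}$, and replace $g_i$ by $(g_i)_{n,h}$ for each $i\in L$. The left side of (8) becomes the integral against $\mathcal G_A$ of a function that does not depend on the model.

On the right side, let $h\downarrow0$ and then $n\to\infty$. The sum has at most $Z^\ell$ terms, and $Z^\ell$ is integrable. For fixed $n$ the terms are uniformly bounded, by Lemma 1, so Fatou's lemma lets us take the upper limit in $h$ of the error inside the expectation. Then (7) and dominated convergence in $n$ show that the error vanishes. The limit is the right side of (8) with the extra factor $\prod_{i\in L}\mathbb 1\{v_i\text{ is infectious at }t\}$. Thus $\mathcal G_A$ determines
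$$\mathbb E\Big[\Phi(G_0)\prod_{i=1}^\ell g_i(G_i)\prod_{i\in L}\mathbb 1\{\text{lineage }i\text{ is infectious}\};\ \ell\text{ lineages}\Big].$$
By inclusion–exclusion over $L$ and the monotone class theorem, $\mathcal G_A$ determines $\mathcal G_{A\cup\{t\}}$. When there is no lineage at $t$, there is nothing to color.

Choose a countable dense set of times in $(0,\tau)$ that are regular for both models. By induction from $\mathcal G_\varnothing=\mathcal G$, the models have the same $\mathcal G_A$ for every finite subset $A$. They therefore give the same law to the genealogy colored at all of these times. Along each path the color is right-continuous with finitely many changes, so $\mathsf P$ is a measurable function of this colored genealogy. ∎

## Appendix B. Frozen models

We describe a family by its founder's deme and the ordered list of its events, each with its mark, host and date. Coarse functions of $\mathsf G$ or $\mathsf C$ are coarse functions of this description. Constants in this appendix depend only on $k$ and $T$.

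### B1. Decoupling of families

The next lemma is a form of propagation of chaos. DeWitt et al. (2023) prove a related result for mean-field birth–death processes. By conditioning on the history, we avoid any assumption about how the rates depend on the state.

**Lemma 2.** *Let $g$ be a function of a family with $|g|\le Z$, coarse for a grid with at most $N^{1/5}$ intervals. Let $\theta$ be the frozen model. Then*
$$\operatorname{Prob}\Big[\mathcal R_k\ \text{and}\ \Big|\frac1N\sum_{\text{founders}}g-\mathbb E_\theta g\Big|>N^{-1/36}\Big]=O(N^{-1/36}).$$

*Proof.* Put $\Delta=N^{-1/5}$. Let $A_u(t)$ be the sum of $1/n_{i(u)}(X_{t'-})$ over the jumps of mark $u$ at times $t'\le t$. This is the estimator of Aalen (1978) for the cumulative rate $\int_0^tr_u(t',X_{t'})\,dt'$.

Stop the difference of the two when some occupancy falls below $N/k$ or the cumulative rate exceeds $kT$. The stopped process is a martingale with variance at most $k^2T/N$, and on $\mathcal R_k$ it is not stopped before $T$. By Doob's inequality, outside a part of $\mathcal R_k$ of probability $O(N^{-1/5})$,
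$$\sup_{t\le T}\Big|A_u(t)-\int_0^tr_u(t',X_{t'})\,dt'\Big|\le\Delta^2\qquad\text{for all }u. \tag{9}$$

Condition on a history in $\mathcal R_k$ that satisfies (9). Refine the grid to $O(1/\Delta)$ intervals of length at most $\Delta$. Almost surely no jump falls on a grid point. On each interval, $A_u$ increases by $O(\Delta)$.

We couple the families of two given founders, one interval at a time, with two independent families of the frozen model. Suppose their coarse descriptions agree so far and contain at most $M$ events. At a jump of mark $u$, a given host in deme $i(u)$ is chosen with probability $1/n_{i(u)}$. So the two families undergo two or more events in the next interval with probability $O(M^2\Delta^2)$. The probability that their only event is mark $u$ on a given host of deme $i(u)$ is the increment of $A_u$ times $1-O(M\Delta)$.

The same statements hold in the frozen model, with the cumulative rate in place of $A_u$. By (9), the coupling fails in this interval with probability $O(M^2\Delta^2)$.

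In the frozen model, the number of events has a geometric tail, by comparison with a Yule process in which every event counts as a birth. Take $M$ to be a large multiple of $\log N$. The coupling then fails with total probability $O(\Delta\log^2N)=O(N^{-1/6})$.

We also need a moment bound. At a birth of mark $u$, a family of current size $z$ grows with probability at most $z/n_{i(u)}$, and $(z+1)^4-z^4\le15z^3$. Hence, given the history,
$$\mathbb E Z^4\le\exp\Big(15\sum_uA_u(T)\Big)=O(1).$$
The fourth moment is likewise bounded in the frozen model.

Let $g_v$ be the value of $g$ on the family of founder $v$, and $\bar g_v$ its mean in the frozen model for a founder in that deme. For $v\ne w$, the product $(g_v-\bar g_v)(g_w-\bar g_w)$ has mean zero for independent families. By the coupling, the moment bound and the Cauchy–Schwarz inequality, its mean given the history is $O(N^{-1/12})$.

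Thus $N^{-1}\sum_v(g_v-\bar g_v)$ has conditional second moment $O(N^{-1/12})$. Since $N^{-1}\sum_v\bar g_v=\mathbb E_\theta g$, Markov's inequality completes the proof. ∎

### B2. Uniform inversion

**Lemma 3.** *$\Theta_k$ has a compact metric topology in which $\theta\mapsto\mathbb E_\theta g$ is continuous for every coarse $g$ with $|g|\le Z$. For every census $f$ and every $\varepsilon>0$, there is a bounded coarse function $F$ of $\mathsf G$, vanishing on the empty tree, such that*
$$\sup_{\theta\in\Theta_k}\big|\mathbb E_\theta F(\mathsf G)-\mathbb E_\theta f(\mathsf C)\big|\le\varepsilon .$$

*Proof.* Up to labeling, there are finitely many choices of demes, marks and sufficient set. Identify rates that agree almost everywhere. Topologize $\Theta_k$ by convergence of the founder proportions and uniform convergence of the cumulative rates. The constraints are closed, so $\Theta_k$ is compact by the Arzelà–Ascoli theorem.

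The coupling in Lemma 2 applies equally to two linear models whose cumulative rates differ by at most $\Delta^2$. Letting $\Delta\to0$, with $M$ a multiple of $\log(1/\Delta)$, and using the moment bound, gives continuity.

The functions $\theta\mapsto\mathbb E_\theta F(\mathsf G)$, for $F$ as in the statement, form a linear subspace of the continuous functions on $\Theta_k$. Suppose that $\theta\mapsto\mathbb E_\theta f(\mathsf C)$ is not in its closure. By the Hahn–Banach and Riesz theorems, there are finite measures $\nu_+$ and $\nu_-$ on $\Theta_k$ such that
$$\int\mathbb E_\theta F\,d\nu_+=\int\mathbb E_\theta F\,d\nu_-\quad\text{for all such }F,
\qquad
\int\mathbb E_\theta f\,d\nu_+\ne\int\mathbb E_\theta f\,d\nu_- .$$

Each mixture is itself a branching model with latency. To see this, include $\theta$ in the course, draw the founder's $\theta$ from $\nu_\pm$, and let every host inherit it. Jointly measurable rates are given by upper limits of right difference quotients of the cumulative rates.

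Coarse sets are closed under intersection and generate the $\sigma$-field of nonempty genealogies. The first relation therefore says that the two mixtures have the same $\mathcal G$. By Theorem 2 they have the same $\mathcal C$, which contradicts the second relation. ∎
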